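# A sixth order compact scheme for the nontrapping Helmholtz equation on a cube with Sommerfeld-like conditions: uniform stability and the sharp pollution error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a 27-point scheme for $-\Delta u-k^2nu=f$ on the unit cube, with Sommerfeld-like conditions on all six faces and wavenumber $k\ge1$. For $n\equiv1$ and every grid step $h$ with $kh\le1$, the discrete solution operator satisfies the same $O(1/k)$ bound as the continuous one. No smallness of the pollution parameter $k^7h^6$ is required. The bound also holds for every smooth nontrapping $n$ that equals one near the boundary, provided $kh$ is below a constant depending only on $n$. In both cases, for solutions in $H^8$, the discrete $L^2$ error is $O(k^7h^6)$ relative to the $k$-weighted $H^8$ norm. For small $kh$, every translation invariant 27-point scheme has an error of order at least $\min(1,k^7h^6)$ on some plane wave. For $n\equiv1$ our matrix is a difference of two Kronecker products. Once the eigenvalues of one tridiagonal pencil are known, the system can then be solved directly in $O(N^3\log N)$ exact arithmetic operations, where $N=1/h$.

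**Keywords:** Compact finite-difference schemes · Helmholtz equation · Sommerfeld-like conditions · pollution · FFT

## 1 Introduction

Compact sixth order schemes are used for the Helmholtz equation because they promise accurate solutions on coarse grids. The promise rests on the rule that a scheme of order $p$ has an error proportional to $k^{p+1}h^p$ [1, 2]. For compact schemes this rule comes from the dispersion relation on an infinite grid. To prove it for a boundary value problem, one needs a treatment of faces, edges and corners that is both accurate and stable uniformly in $k$.

We study the problem

$$-\Delta u-k^2nu=f\ \text{ in }\Omega=(0,1)^3,\qquad \partial_\nu u-iku=g\ \text{ on }\partial\Omega. \tag{1}$$

Here $k\ge1$, $\nu$ is the outward normal, and $n$ is smooth, positive and equal to one near $\partial\Omega$. We call $n$ *nontrapping* if every solution of

$$\dot x=2\eta,\qquad \dot\eta=\nabla n(x),\qquad |\eta|^2=n(x) \tag{2}$$

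that starts in $\Omega$ reaches $\partial\Omega$ at some positive time. For $n\equiv1$ and $g=0$, the solution of (1) satisfies $k\|u\|_{L^2}\le C\|f\|_{L^2}$ [4].

Sixth order 27-point schemes were derived by Sutmann [18] for constant coefficients and by Turkel, Gordon, Gordon and Tsynkov [20] for variable ones. Six is the highest possible order of consistency on this stencil [7]. Gryazin [11], whose paper is our starting point, found a compact sixth order approximation of the Sommerfeld-like condition. He tested it on two opposite faces and solved the system by Krylov methods with a second order preconditioner. Feng, Han and Michelle [6] gave sixth order consistent side and corner stencils in two dimensions. We know of no wavenumber-explicit stability or convergence theorem for these boundary approximations.

In one dimension, wavenumber-explicit estimates are available [13, 15]. In higher dimensions, the theory for standard finite elements of degree $p$ covers general meshes, but it proves stability for nontrapping problems under the assumption that $k(kh)^{2p}$ is small [5, 9]. Unique solvability on coarser meshes can be obtained by adding dissipative penalties [8].

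There is also a gap on the algorithmic side. The direct solver for compact schemes in [10] needs fast trigonometric transforms in two directions. The solver of Toivanen and Wolfmayr [19] allows absorbing conditions on all faces, but treats a second order discretization. The recent high order solvers of Gryazin, Gonzales and Li [12] still iterate with low order preconditioners.

In this paper we construct a 27-point scheme $AU=F$, where $A$ approximates a fixed multiple of $h^2(-\Delta-k^2n)$, and prove

$$k\|U\|\le C\|h^{-2}AU\|,\qquad \|U-I_hu\|\le Ck^7h^6\|u\|_{H^8_k}.$$

Here $\|\cdot\|$ is the discrete $L^2$ norm, $I_h$ takes nodal values, and $\|u\|_{H^m_k}^2=\sum_{|\alpha|\le m}k^{-2|\alpha|}\|\partial^\alpha u\|_{L^2}^2$. Both estimates hold for $kh\le1$ if $n\equiv1$, which includes the ten points per wavelength assumed in [11]. For nontrapping $n$ they hold for $kh\le\kappa_0(n)$. We also prove a matching lower bound for the error and, for $n\equiv1$, give a fast direct solver.

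The construction starts from the observation that an exponential of the Laplacian is a product of one-dimensional operators. For one particular exponent, each factor has a sixth order approximation by a quotient of tridiagonal matrices, and the Sommerfeld-like condition fits into their first and last rows. Edges and corners then need no separate treatment. Taking a logarithm turns the product back into a sum, and one-dimensional energy inequalities carry over to this sum.

Several classical ideas are used along the way: symmetric splitting [17], discrete multipliers [14], the Plancherel argument associated with the Gearhart–Prüss theorem [16], and the defect measure proof of resolvent estimates [3]. The solver adapts the boundary correction strategy of [19].

The paper has the following structure. Section 2 develops the one-dimensional matrices and their energy inequalities. Section 3 presents the three-dimensional scheme, the direct solver and the stability theorems. Section 4 contains the upper and lower error bounds.

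## 2 The one-dimensional model

Throughout, $h=1/N$ with $N\ge3$, $k\ge1$ and $\kappa=kh\le1$. In particular $h\le\kappa$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $k$ or $h$. They may depend on $n$ and on fixed cutoff functions.

On $\mathbb C^{N+1}$ we use the trapezoidal inner product $\langle U,U'\rangle=h\sum''_jU_j\overline{U_j'}$. Let $E$ be the orthogonal projection onto the two end values. Let

$$(\Lambda U)_j=2U_j-U_{j-1}-U_{j+1},\qquad U_{-1}:=U_1,\quad U_{N+1}:=U_{N-1}.$$

The matrix $\Lambda$ is self-adjoint, has spectrum in $[0,4]$, and is diagonalized by the cosine transform. We put $\|\nabla U\|^2=\langle\Lambda U,U\rangle=h\sum|U_{j+1}-U_j|^2$ and $\|U\|_1=\|U\|+\kappa^{-1}\|\nabla U\|$. Summing the differences of $|U_j|^2$ gives the trace inequality

$$\|EU\|^2\lesssim h\|U\|^2+\|U\|\|\nabla U\|\lesssim\kappa\|U\|_1^2. \tag{3}$$

Define

$$\tau=\frac1{\sqrt{20}},\qquad p=\frac\tau2-\frac1{12},\qquad q=\frac\tau2+\frac1{12},$$

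$$\gamma(\lambda)=\frac1\tau\log\frac{1+p\lambda}{1-q\lambda}=\frac1\tau\int_{-q}^p\frac{\lambda\,dt}{1+t\lambda}. \tag{4}$$

Then $q-p=1/6$ and $pq=1/180$. For $\lambda=2-2\cos\theta$ we have

$$S:=\frac{\sin\theta}\theta=1-\frac\lambda6-\frac{\lambda^2}{180}+O(\lambda^3)=(1+p\lambda)(1-q\lambda)+O(\lambda^3). \tag{5}$$

Since $d\theta^2/d\lambda=1/S$ and $\gamma'=1/((1+p\lambda)(1-q\lambda))$, it follows that $\gamma(\lambda)=\theta^2+O(\theta^8)$.

The boundary condition enters through the numbers

$$c=i\kappa,\qquad\sigma=\frac c{90-30c},\qquad m=1-\frac c3+2c\sigma$$

and the tridiagonal matrices

$$K=\Lambda-2cE,\quad M=I+(m-1)E-\sigma E\Lambda,\quad B_+=M+pK,\quad B_-=M-qK. \tag{6}$$

Let $T=-h^2d^2/dx^2$. Let $Rv$ be the vector that equals $h(\partial_\nu-ik)v$ at the two ends and zero elsewhere. Put

$$e_\tau(T)=\sum_{j=0}^3\frac{(\tau T)^j}{j!},\qquad \ell(T)=2\tau\Big[1+(p+\sigma)T+\Big(p\sigma-\frac{p+\sigma}{12}\Big)T^2\Big].$$

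**Lemma 1.** *Let $r=B_+I_hv-B_-I_he_\tau(T)v-R\ell(T)v$. Suppose that $|v^{(s)}|\le k^s$ for $s\le8$ within distance $h$ of node $j$. Then $|r_j|\lesssim\kappa^8$ if $0<j<N$, and $|r_j|\lesssim\kappa^7$ if $j\in\{0,N\}$.*

*Proof.* First let $Tv=\theta^2v$ and $\lambda=2-2\cos\theta$. Because $\gamma(\lambda)=\theta^2+O(\theta^8)$,

$$B_+-e_\tau(\theta^2)B_-=\frac{\tau}{1-q\lambda}(K-\lambda M)+O(\theta^8).$$

The interior entries of $(K-\lambda M)I_hv$ vanish. At the left end, $2v_0-2v_1=(\lambda+2cS)v_0+2S(Rv)_0$. The first entry is therefore

$$(1+\sigma\lambda)(2v_0-2v_1)-(2c+m\lambda)v_0=2(1+\sigma\lambda)S(Rv)_0+O(\kappa\theta^6)v_0,$$

where the definitions of $m$ and $\sigma$ cancel the coefficients of $\lambda v_0$ and $\lambda^2v_0$. By (5), $2\tau(1+\sigma\lambda)S/(1-q\lambda)=\ell(\theta^2)+O(\theta^6)$.

Now take $v=\cos(\theta x/h)$ and $v=\sin(\theta x/h)/\theta$ and compare powers of $\theta$. The interior functionals $r_j$ vanish on polynomials of degree at most seven. The functional $r_0$ vanishes on polynomials of degree at most five and is $O(\kappa)$ on $(x/h)^6$. Taylor's formula gives the result, and the right end is symmetric. ∎

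The stability analysis concerns the matrix $X=M^{-1}K$.

**Lemma 2.** *The matrix $M$ is invertible and $\|X\|\le4.91$.*

*Proof.* We have $m-2\sigma=(90-62c+12c^2)/(90-30c)$, so $|m-2\sigma|\ge1$. The matrix $M^{-1}$ leaves interior values unchanged, and $(M^{-1}U)_0=(U_0-2\sigma U_1)/(m-2\sigma)$. Thus $\|M^{-1}\|\le1+\sqrt2|\sigma|\le1+\sqrt2/90$.

The entrywise modulus of $K$ is self-adjoint, so $\|K\|$ is bounded by its largest row sum, which is at most $2+2\sqrt2$. The product of the two bounds is less than $4.91$. ∎

Let $\mathcal F$ denote the functions that are holomorphic in $|\lambda|<5$ and bounded there uniformly in $k$ and $h$. Power series give $\|\varphi(X)\|\lesssim1$ for $\varphi\in\mathcal F$. Since $5q<1$, we have $\gamma\in\mathcal F$. By (4), the function $\omega(\lambda)=\gamma(\lambda)/\lambda$ has real part at least $1/2$, so $\omega^{\pm1}\in\mathcal F$. With $\Gamma=\gamma(X)$,

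$$Y:=B_-^{-1}B_+=(I-qX)^{-1}(I+pX)=e^{\tau\Gamma}.$$

The interior rows of $X$ and $\Lambda$ coincide. The boundary rows of the identity $K=MX$ give

$$E\Lambda(I+\sigma X)=E(2c+mX),\qquad X=\Lambda-\kappa E\varphi_0(X), \tag{7}$$

where $\varphi_0(\lambda)=\kappa^{-1}[(2c+m\lambda)/(1+\sigma\lambda)-\lambda]$ belongs to $\mathcal F$.

**Definition 1.** A self-adjoint matrix $D$ with $0\le D\lesssim I$ *controls* a matrix $P$ *with defect* $\varepsilon\ge0$ if

$$\operatorname{Im}\langle DXU,U\rangle\le-\|PU\|^2+\varepsilon\|U\|^2\quad\text{for all }U.$$

When no defect is mentioned, it is zero.

If $D$ controls $P$ and $\varphi\in\mathcal F$, then $\varphi(X)^*D\varphi(X)$ controls $P\varphi(X)$. The first theorem shows that the sixth order boundary approximation has an exact energy identity in a suitable inner product.

**Theorem 1.** *There is a self-adjoint matrix $H$ with $I\lesssim H\lesssim I$ such that*

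$$\operatorname{Im}\langle HXU,U\rangle=-\kappa\|EU\|^2. \tag{8}$$

*For every real diagonal matrix $V$ and every $\varphi\in\mathcal F$,*

$$\|[H,V]\|+\|[\varphi(X),V]\|\lesssim\|[X,V]\|. \tag{9}$$

*Proof.* Put $z_0=E(I+\sigma X)^{-1}U$ and $z_1=EX(I+\sigma X)^{-1}U$. By (7),

$$EU=z_0+\sigma z_1,\qquad E\Lambda U=2cz_0+mz_1. \tag{10}$$

Let $m_1=m+2c\sigma$, and define $H_0$ by

$$\langle H_0U,U\rangle=\|(I-E)U\|^2+(\operatorname{Re}m_1)\|z_0\|^2.$$

Here $0.96\le\operatorname{Re}m_1\le1$, and the map $U\mapsto(I-E)U+z_0$ differs from the identity by less than $0.06$ in norm. Hence $I\lesssim H_0\lesssim I$.

Self-adjointness of $\Lambda$ gives $\operatorname{Im}\langle(I-E)XU,U\rangle=-\operatorname{Im}\langle E\Lambda U,EU\rangle$. Substituting (10), we obtain

$$\begin{aligned}\operatorname{Im}\langle H_0XU,U\rangle&=-2\kappa\|z_0\|^2-(\operatorname{Im}m_1)\operatorname{Re}\langle z_1,z_0\rangle-\operatorname{Im}(m\bar\sigma)\|z_1\|^2\\&=-2\kappa\big(\|z_0-\alpha z_1\|^2-\beta^2\|z_1\|^2\big),\end{aligned}$$

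where

$$\alpha=\frac1{12}+\frac{\kappa^2}{30(9+\kappa^2)}\le0.0867,\qquad \beta=\Big(\alpha^2+\frac{15-2\kappa^2}{300(9+\kappa^2)}\Big)^{1/2}\le0.1144.$$

This expression is indefinite, but it telescopes. Let $\Theta=\beta X(I-\alpha X)^{-1}$ and $\varphi_1(\lambda)=(1-\alpha\lambda)/(1+\sigma\lambda)$. Lemma 2 gives $\|\Theta\|<0.99$, and

$$z_0-\alpha z_1=E\varphi_1(X)U,\qquad\beta z_1=E\varphi_1(X)\Theta U.$$

Consequently $H_1=\sum_{j\ge0}\Theta^{*j}H_0\Theta^j$ satisfies $\operatorname{Im}\langle H_1XU,U\rangle=-2\kappa\|E\varphi_1(X)U\|^2$. Since $\varphi_1^{\pm1}\in\mathcal F$, we can take $H=\frac12\varphi_1(X)^{-*}H_1\varphi_1(X)^{-1}$.

The bound (9) follows by applying the Leibniz rule to these geometrically convergent series, because $[E,V]=0$. ∎

The next lemma will allow us to treat boundary residuals by duality.

**Lemma 3.** *There is a bilinear form $(\cdot,\cdot)_*$, whose matrix and inverse matrix are uniformly bounded, such that $(XU,U')_*=(U,XU')_*$ and*

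$$|(EU,U')_*|\lesssim\|U\|\,\|E(I+\sigma X)^{-1}U'\|.$$

*Proof.* Write $(U,U')=\langle U,\overline{U'}\rangle$ and set $(U,U')_*=((I-E)U,U')+(1-c/3)(z_0,z_0')$. By (10) and the symmetry of $\Lambda$,

$$((I-E)XU,U')-(U,(I-E)XU')=-(m-2c\sigma)\big[(z_1,z_0')-(z_0,z_1')\big].$$

The boundary term cancels this because $m-2c\sigma=1-c/3$. The bounds follow as for $H_0$. ∎

Waves with $\lambda$ near $0$ or $4$ are damped only weakly by the boundary. All others are damped at a rate of at least order $\kappa h$. To express this, let

$$a(\lambda)=\frac{\lambda(\lambda-4)}{(\lambda-i\kappa^2)(\lambda-4-i\kappa^2)}.$$

**Theorem 2.** *All eigenvalues of $X$ have negative imaginary part, and some matrix $D$ controls $(\kappa h)^{1/2}a(X)$.*

*Proof.* By (8),

$$\|e^{-itX}\|\lesssim1\quad(t\ge0),\qquad\|(X-\zeta)^{-1}\|\lesssim1/\operatorname{Im}\zeta\quad(\operatorname{Im}\zeta>0). \tag{11}$$

In particular $\|a(X)\|\lesssim1$. Let $\lambda$ be real and $(X-\lambda)U=F$. Applying (8) to $U$ and to $\varphi_0(X)U$ gives

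$$|U_0|+|U_N|+|(\varphi_0(X)U)_0|\lesssim Q:=\big(\|F\|\|U\|/(\kappa h)\big)^{1/2}.$$

By (7), $(2-\lambda)U_0-2U_1=F_0+\kappa(\varphi_0(X)U)_0$. If $F=0$, then $U_0=U_1=0$ and hence $U=0$. So $X$ has no real eigenvalue, which proves the first assertion.

If $\lambda=2-2\cos\theta$ with $0<\theta<\pi$, then

$$U_j=U_0\cos j\theta+(U_1-U_0\cos\theta)\frac{\sin j\theta}{\sin\theta}-\sum_{0<s<j}F_s\frac{\sin(j-s)\theta}{\sin\theta}.$$

Thus $\|U\|\lesssim(1+\kappa/\sin\theta)Q+\|F\|/(h\sin\theta)$, and therefore

$$\|U\|\lesssim(1+\kappa/\sin\theta)^2\|F\|/(\kappa h).$$

In this range $|a(\lambda)|\lesssim\min(1,\sin^2\theta/\kappa^2)$.

If $\lambda$ has distance $d>0$ from $[0,4]$, split $U$ into the solution of the interior equations with zero end values and a homogeneous solution. The first part has norm at most $\|F\|/d$. The second attains its largest modulus at an end, since $|2-\lambda|>2$. Hence $\|U\|\lesssim Q+\|F\|/d$. In this range $|a(\lambda)|\le\min(1,d/\kappa^2)$.

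In both cases $|a(\lambda)|\,\|(X-\lambda)^{-1}\|\lesssim1/(\kappa h)$. By (11), the divided difference $(a(X)-a(\lambda))(X-\lambda)^{-1}$ is $O(\kappa^{-2})$. Since $h\le\kappa$, we conclude that

$$\|a(X)(X-\lambda)^{-1}\|\lesssim1/(\kappa h)\qquad(\lambda\in\mathbb R).$$

The resolvent identity now gives $\|a(X)(X-\lambda)^{-1}U\|\lesssim\|(X-\lambda-i\kappa h)^{-1}U\|$. By Plancherel's theorem,

$$\langle DU,U\rangle:=2\kappa h\int_0^\infty\|a(X)e^{-itX}U\|^2dt\lesssim\kappa h\int_0^\infty e^{-2\kappa ht}\|e^{-itX}U\|^2dt\lesssim\|U\|^2.$$

Differentiation along $e^{-itX}U$ yields $\operatorname{Im}\langle DXU,U\rangle=-\kappa h\|a(X)U\|^2$. ∎

For variable coefficients we also need a multiplier that almost commutes with $n$. Write $\rho=(I+iX/\kappa^2)^{-1}$ and $(\delta W)_j=(W_{j+1}-W_{j-1})/2$.

**Lemma 4.** *Fix $0<d_0<1/6$. Let $\mathbf 1_\partial$ be the restriction to interior nodes within distance $d_0/2$ of the ends. For small $h$, some matrix $D$ controls $(h/\kappa)^{1/2}\mathbf 1_\partial\delta\rho$ with defect $O(\kappa h/k^2)$. Moreover,*

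$$\|[D,V]\|\lesssim\kappa h(\kappa+1/k)$$

*whenever $V=\kappa^2n$ with $n$ real, uniformly Lipschitz and equal to one outside $[3d_0,1-3d_0]$.*

*Proof.* Let $W=\rho U$, so that $XW=i\kappa^2(W-U)$. By (11), $\|W\|\lesssim\|U\|$. Since $\Lambda=MX+2i\kappa E$, we have $\|\nabla W\|^2=\operatorname{Re}\langle MXW,W\rangle$. Hence $\|W\|_1\lesssim\|U\|$.

We have $\operatorname{Im}\langle EXW,EW\rangle\ge\frac12\kappa^2(\|EW\|^2-\|EU\|^2)$. For large $C_1$, define

$$\langle D_EU,U\rangle=C_1\langle HU,U\rangle-2\kappa^{-1}\|EW\|^2.$$

By (3) and (8), $I\lesssim D_E\lesssim I$ and $\operatorname{Im}\langle D_EXU,U\rangle\le-\kappa(\|EU\|^2+\|EW\|^2)$.

Choose a smooth nondecreasing function $b$ with $b'=1$ within distance $d_0$ of the ends and $b=0$ on $[2d_0,1-2d_0]$. Let $J$ be the Hermitian form with

$$J(W,W)=h\sum_{j=0}^{N-1}b_{j+1/2}\operatorname{Im}(W_{j+1}\overline{W_j}),\qquad b_s=b(sh).$$

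Then $|J(W,W')|\lesssim\kappa\|W\|_1\|W'\|_1$. Define $W_{-1}$ and $W_{N+1}$ so that $(XW)_j=2W_j-W_{j-1}-W_{j+1}$ also holds at the ends, and put $t_j=|W_j|^2-\operatorname{Re}(W_{j+1}\overline{W_{j-1}})$. Direct expansion gives

$$2\operatorname{Im}J(XW,W)=h\sum_{j=0}^{N-1}b_{j+1/2}(t_j-t_{j+1}),$$

and

$$\begin{aligned}t_j&=2|\delta W_j|^2-\tfrac12\big(|W_{j+1}|^2-2|W_j|^2+|W_{j-1}|^2\big)\\&=|\delta W_j|^2+\operatorname{Re}\big(W_j\overline{(XW)_j}\big)-\tfrac14|(XW)_j|^2.\end{aligned}$$

By (7), $\delta W_0=-\frac\kappa2(\varphi_0(X)W)_0$. Together with the second formula for $t_j$, this gives

$$|t_0|+h\big||W_1|^2-|W_0|^2\big|\lesssim\kappa^2\big(|U_0|^2+|W_0|^2+|(\varphi_0(X)W)_0|^2\big),$$

and similarly at the right end. Sum by parts once, insert the first formula at the interior nodes, and sum the second differences by parts twice more. The result is

$$\operatorname{Im}J(XW,W)\ge h\|\mathbf 1_\partial\delta W\|^2-Ch^3\|U\|^2-C\kappa^2\big(\|EU\|^2+\|EW\|^2+\|E\varphi_0(X)W\|^2\big).$$

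So, for large $C_2$, the form

$$\langle DU,U\rangle=-\kappa^{-1}J(W,W)+C_2\big\langle(D_E+\varphi_0(X)^*D_E\varphi_0(X))U,U\big\rangle$$

gives the required control, with defect $O(h^3/\kappa)=O(\kappa h/k^2)$.

It remains to bound the commutator. Put $V'=V-\kappa^2$. Take smooth cutoffs $\chi,\tilde\chi$ that vanish on $[3d_0,1-3d_0]$, with $\chi=1$ near $\operatorname{supp}b$ and $\tilde\chi=1$ near $\operatorname{supp}\chi$. Then

$$\chi\rho V'=i\kappa^{-2}\rho[X,\chi]\rho V',\qquad\|[X,\chi]Z\|\lesssim\kappa h\|\tilde\chi Z\|_1.$$

Using this and the corresponding estimate for $\tilde\chi$,

$$\|\chi\rho V'U\|_1\lesssim k^{-1}\|\tilde\chi\rho V'U\|_1\lesssim k^{-2}\kappa^2\|U\|=h^2\|U\|.$$

The forms $\kappa^{-1}J(W,W)$ and $\kappa^{-1}\|EW\|^2$ depend only on $\chi W$ and are bounded in $\|\cdot\|_1$. Their matrices therefore commute with $V$ up to $O(h^2)=O(\kappa h/k)$. The other factors contribute $O(\kappa^2h)$ by (9). ∎

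## 3 The three-dimensional problem

### 3.1 A compact sixth order scheme

We use the tensor product grid and inner product. A subscript $l\in\{1,2,3\}$ indicates that a one-dimensional operator acts in the variable $x_l$, and $\|\nabla U\|^2=\sum_l\langle\Lambda_lU,U\rangle$. Put

$$\mathbf B_\pm=B_\pm\otimes B_\pm\otimes B_\pm,\qquad G=\Gamma_1+\Gamma_2+\Gamma_3,\qquad T=-h^2\Delta,\qquad V=\kappa^2n.$$

The letter $V$ denotes both the function and the diagonal matrix of its nodal values. Consider the differential operator

$$\begin{aligned}\mathcal C&=\frac{\tau^3}{12}[T,[T,V]]+\frac{\tau^3}{24}[V,[V,T]]\\&=\frac{\tau^3}{12}\Big\{h^4\Big(4\sum_{i,j}V_{x_ix_j}\partial_i\partial_j+4\nabla\Delta V\cdot\nabla+\Delta^2V\Big)-h^2|\nabla V|^2\Big\}.\end{aligned}$$

Let $\mathcal C_h$ be its approximation by the standard second order central differences. It vanishes near the boundary, and $\|\mathcal C_h\|\lesssim\kappa^2h^2$. The matrix of the scheme is

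$$A=\mathbf B_+e^{-\tau V/2}-\mathbf B_-e^{\tau V/2}+\mathcal C_h. \tag{12}$$

Its rows have at most 27 entries in the interior, 18 on faces, 12 on edges and 8 at corners. For $n\equiv1$ we have $\mathcal C_h=0$. In the limit $\kappa=0$, the interior stencil is a multiple of the one in [11, 18].

For $|\lambda_l|<5$ and $|\zeta|\le1$,

$$\Big|\operatorname{Im}\tau\Big(\sum_l\gamma(\lambda_l)-\zeta\Big)\Big|\le3\Big(\frac\pi2+\arcsin5p\Big)+\tau<5.4<2\pi. \tag{13}$$

The function $z/(e^z-1)$ is holomorphic for $|\operatorname{Im}z|<2\pi$. Expanding in powers of the commuting matrices $X_l$, we obtain

$$\mathbf B_+-e^{\tau\zeta}\mathbf B_-=(M\otimes M\otimes M)\,\Phi_\zeta\,(G-\zeta),\qquad\|\Phi_\zeta^{\pm1}\|\lesssim1, \tag{14}$$

where $\Phi_\zeta$ commutes with $G$.

### 3.2 Boundary data and the right hand side

On the two faces $x_l\in\{0,1\}$, let $\Psi_l$ consist of the nodal values of

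$$e^{-\tau\kappa^2/2}R_l\Big\{\ell(T_l)\prod_{j<l}e_\tau(T_j)\Big\}_{\le2}u.$$

The braces mean that only terms of total degree at most two in $T_1,T_2,T_3$ are kept. Set $\Psi_l=0$ at all other nodes.

This vector is determined by the data. Indeed, $T'=T-T_l$ is tangential to these faces, and (1) gives there

$$R_lu=hg,\qquad R_lT_l^{s+1}u=(\kappa^2-T')R_lT_l^su+h^2R_lT_l^sf\quad(s=0,1).$$

With $L=T-V$, the scheme is $AU=F$, where

$$F=\mathbf B_-I_h\Big[e^{\tau V/2}\Big(\tau+\frac{\tau^2}2L+\frac{\tau^3}6L^2\Big)h^2f\Big]+\sum_{l=1}^3\Big(\prod_{j<l}B_{-,j}\Big)\Big(\prod_{j>l}B_{+,j}\Big)\Psi_l. \tag{15}$$

Only derivatives of $f$ and $g$ of order at most four occur.

**Lemma 5.** *If $u\in H^8(\Omega)$ solves (1), then $AI_hu-F=r_0+\sum_lE_lr_l$ with*

$$\|r_0\|\lesssim\kappa^8\|u\|_{H^8_k},\qquad\|r_l\|\lesssim\kappa^{15/2}\|u\|_{H^8_k}\quad(l=1,2,3).$$

*Proof.* Regard $f$ and $g$ as defined by $u$ through (1). The residual at a node $x$ is then a linear functional of the derivatives $h^{|\alpha|}\partial^\alpha u$, $|\alpha|\le6$, with bounded coefficients. It involves only the union $\Omega_x$ of the cells that meet $x$.

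Suppose first that $|\partial^\alpha u|\le k^{|\alpha|}$ on $\Omega_x$ for all $\alpha$, and let $v=e^{-\tau V/2}u$. We have the telescoping identity

$$\mathbf B_+I_hv-\mathbf B_-I_h\prod_le_\tau(T_l)v=\sum_l\Big(\prod_{j<l}B_{-,j}\Big)\Big(\prod_{j>l}B_{+,j}\Big)\big(B_{+,l}I_h-B_{-,l}I_he_\tau(T_l)\big)\prod_{j<l}e_\tau(T_j)v.$$

By Lemma 1, its right side equals the last sum in (15), up to $O(\kappa^8)$ at interior nodes and $O(\kappa^7)$ at boundary nodes.

Each factor $T_l$ or $V$ contributes $O(\kappa^2)$. Comparing terms of degree at most three in these factors gives

$$e^{-\tau V/2}\prod_le_\tau(T_l)\,e^{-\tau V/2}u=e_\tau(L)u-\mathcal Cu+O(\kappa^8).$$

Also $Lu=h^2f$. Finally, $\mathcal C_hI_hu-\mathbf B_-I_he^{\tau V/2}\mathcal Cu$ is $O(\kappa^8)$ at interior nodes and $O(\kappa^7)$ at boundary nodes. The whole residual therefore satisfies these two bounds.

For general $u$, apply this estimate to its averaged Taylor polynomial of degree seven on $\Omega_x$. Estimate the remainder by the Bramble–Hilbert lemma and the embedding $H^8\subset C^6$. Then $h^{3/2}$ times the residual at $x$ is $O(\kappa^8\|u\|_{H^8_k(\Omega_x)})$, with an additional term $O(\kappa^7\|u\|_{H^7_k(\Omega_x)})$ at boundary nodes. By the trace inequality, the $H^7_k$ norm of $u$ in the boundary layer of width $h$ is $O(\kappa^{1/2}\|u\|_{H^8_k})$. Summing squares completes the proof. ∎

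### 3.3 A fast direct solver

**Theorem 3.** *Let $n\equiv1$, $k\ge1$ and $kh\le1$. Then $A$ is nonsingular. Given the $N+1$ eigenvalues of the tridiagonal pencil $(K,M)$, the system $AU=F$ can be solved in $O(N^3\log N)$ exact arithmetic operations.*

*Proof.* For $d=1,2,3$, consider the $d$-dimensional systems

$$(Y_1\cdots Y_d-w)Z=F,\qquad w=\exp\tau\Big(\kappa^2-\sum_{j=1}^{3-d}\gamma(\lambda_j)\Big), \tag{16}$$

where each $\lambda_j$ is an eigenvalue of $X$ or of $\Lambda$. By (4), $\gamma$ maps the lower half of the disc into the lower half-plane. Theorem 2 and (13) therefore show that all these systems are nonsingular. The original system reduces to the case $d=3$ by tridiagonal solves.

For $d=1$, multiplication by $B_-$ makes (16) tridiagonal, and the cost is $c_1=O(N)$.

For $d>1$, put $\mathbf Y=Y_2\cdots Y_d$. It can be applied to one grid layer in $O(N^{d-1})$ operations. Multiplying (16) by $B_{-,1}$ gives $\mathcal AZ=F'$ with $\mathcal A=B_{+,1}\mathbf Y-wB_{-,1}$. Compare this with

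$$\mathcal A'=(I+p\Lambda_1)\mathbf Y-w(I-q\Lambda_1).$$

A fast cosine transform in $x_1$ reduces a system with $\mathcal A'$ to $N+1$ systems (16) of dimension $d-1$. The difference $\mathcal A'-\mathcal A$ has nonzero rows only in layers $0,N$, and nonzero columns only in layers $0,1,N-1,N$. The algorithm has three steps.

1. Solve $\mathcal A'Z'=F'$.
2. Compute $Z=Z'+\mathcal A^{-1}(\mathcal A'-\mathcal A)Z'$ in these four layers only.
3. Solve $\mathcal A'Z=F'+(\mathcal A'-\mathcal A)Z$, whose right side is now known.

Step 2 needs eight blocks of $\mathcal A^{-1}$. By Cramer's rule, each is a polynomial in $\mathbf Y$ of degree at most $N$, multiplied by

$$\prod_{\lambda}\big(\mathbf Y-we^{-\tau\gamma(\lambda)}\big)^{-1},$$

where $\lambda$ runs over the eigenvalues of $X$ with multiplicity. The polynomial coefficients are found in $O(N^2)$ operations from the recurrence for tridiagonal determinants. Horner's rule applies each polynomial in $O(N^d)$ operations, and the product requires $N+1$ systems of dimension $d-1$.

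Thus $c_d\lesssim Nc_{d-1}+N^d\log N$, and $c_3=O(N^3\log N)$. ∎

### 3.4 Stability for a constant coefficient

The following lemma transfers the inequalities of Section 2 to three dimensions.

**Lemma 6.** *If $D$ controls $P$ with defect $\varepsilon$, and $V$ is real and diagonal, then*

$$\|P_lU\|^2\lesssim\|(G-V)U\|\|U\|+\Big(\varepsilon+\|[D_l,V]\|+\sum_j\|[X_j,V]\|\Big)\|U\|^2. \tag{17}$$

*In addition,*

$$\|(G-i\kappa^2)^{-1}E_l\|\lesssim\kappa^{-3/2}. \tag{18}$$

*Proof.* In one dimension let $U_t=(I+tX)^{-1}U$. Since $\langle DXU_t,XU_t\rangle$ is real, (4) and convexity give

$$\operatorname{Im}\langle D\Gamma U,U\rangle=\frac1\tau\int_{-q}^p\operatorname{Im}\langle DXU_t,U_t\rangle\,dt\le-\|P\omega(X)U\|^2+C\varepsilon\|U\|^2.$$

Hence $D'=\omega(X)^{-*}D\omega(X)^{-1}$ satisfies $\operatorname{Im}\langle D'\Gamma U,U\rangle\le-\|PU\|^2+C\varepsilon\|U\|^2$. Define $H'$ from $H$ in the same way.

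For $l=1$, take $\mathbf D=D'\otimes H'\otimes H'$. In $\operatorname{Im}\langle\mathbf DGU,U\rangle$, the terms containing $\Gamma_2$ and $\Gamma_3$ are nonpositive because $D'\ge0$. The term containing $\Gamma_1$ is at most $-C^{-1}\|P_1U\|^2+C\varepsilon\|U\|^2$. Moreover, $|\operatorname{Im}\langle\mathbf DVU,U\rangle|\le\|[\mathbf D,V]\|\|U\|^2$. Together with (9), this proves (17).

The same calculation with $D=H$ gives

$$\kappa^2\|U\|^2+\kappa\|E_lU\|^2\lesssim\|(G-i\kappa^2)U\|\|U\|.$$

So $\|E_l(G-i\kappa^2)^{-1}\|\lesssim\kappa^{-3/2}$. The matrix $G$ is symmetric for the tensor cube of the form in Lemma 3, and it commutes with $(I+\sigma X_l)^{-1}$. Duality gives (18). ∎

**Theorem 4.** *Let $n\equiv1$. There is an absolute constant $C$ such that, for all $k\ge1$ and $kh\le1$,*

$$\|(G-\kappa^2)^{-1}\|+\|A^{-1}\|\le\frac C{kh^2}.$$

*Proof.* Let $(G-\kappa^2)U=F$ and $Q^2=\|F\|\|U\|/(\kappa h)$. Theorem 2 and (17) give $\|a(X_l)U\|\lesssim Q$ for each $l$. Define

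$$\pi_0(\lambda)=\frac{-i\kappa^2(1-\lambda/4)}{\lambda-i\kappa^2},\qquad\pi_4(\lambda)=\frac{-i\kappa^2\lambda/4}{\lambda-4-i\kappa^2}.$$

The matrices $\pi_0(X)$ and $\pi_4(X)$ are bounded by (11), and

$$\pi_0+\pi_4=1-a,\qquad\lambda\pi_0=\frac{i\kappa^2}4(\lambda-4-i\kappa^2)a,\qquad(\lambda-4)\pi_4=-\frac{i\kappa^2}4(\lambda-i\kappa^2)a.$$

For $s\in\{0,4\}^3$ put $U^s=\prod_l\pi_{s_l}(X_l)U$. The first identity gives $\|U-\sum_sU^s\|\lesssim Q$. The other two give $\|(\Gamma_l-\gamma(s_l))U^s\|\lesssim\kappa^2Q$. Hence

$$\Big|\sum_l\gamma(s_l)-\kappa^2\Big|\,\|U^s\|\lesssim\|F\|+\kappa^2Q.$$

Since $\gamma(0)=0$ and $\gamma(4)\ge2$, the factor on the left is at least $\kappa^2$. Thus $\|U\|\lesssim Q+\kappa^{-2}\|F\|$, and so $\|U\|\lesssim\|F\|/(\kappa h)$. The bound for $A$ follows from (14). ∎

### 3.5 Stability in nontrapping media

**Theorem 5.** *Let $n$ be smooth, positive, nontrapping and equal to one near $\partial\Omega$. There are constants $\kappa_0>0$ and $C$, depending only on $n$, such that $\|A^{-1}\|\le C/(kh^2)$ whenever $k\ge1$ and $kh\le\kappa_0$.*

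*Proof.* Suppose not. Then there is a sequence of parameters and grid functions with

$$\kappa\to0,\qquad\|U\|=1,\qquad\|AU\|=o(\kappa h).$$

We pass to subsequences freely. Along this sequence $k^7h^6$ may be unbounded.

*Step 1: removing the exponential.* We have $\|[X_l,V]\|\lesssim\kappa^2h$, and hence $\|[G,V]\|\lesssim\kappa^2h$ by (9). Since $G$ and $V$ are bounded,

$$e^{-\tau V/2}\mathbf B_-^{-1}A=e^{\tau(G-V)}-I+O(\kappa^2h).$$

Let $G^0=\sum_l\gamma(\Lambda_l)\ge0$. By (7), $G-V=G^0+O(\kappa)$. Therefore $\int_0^1e^{s\tau(G-V)}ds$ has a bounded inverse, and

$$\|(G-V)U\|=o(\kappa h). \tag{19}$$

*Step 2: boundary values and gradients.* Apply (17) with $D=\varphi(X)^*H\varphi(X)$. Uniformly for $\varphi$ in a bounded subset of $\mathcal F$, this gives

$$\|E_l\varphi(X_l)U\|=o(h^{1/2}). \tag{20}$$

By (4) and (7),

$$\Gamma-\gamma(\Lambda)=-\frac\kappa\tau\int_{-q}^p(I+t\Lambda)^{-1}E\varphi_0(X)(I+tX)^{-1}dt.$$

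Combining this with (3), (19) and (20), we obtain

$$|\langle(G^0-V)U,W\rangle|\le o(\kappa^2)\|W\|_1\quad\text{for all }W. \tag{21}$$

Since $\gamma(\lambda)\ge\lambda/2$ on $[0,4]$, the choice $W=U$ gives $\|U\|_1\lesssim1$.

Extend $U$ and $n$ evenly to the torus $(\mathbb R/2\mathbb Z)^3$. Let $u_h$ be the cosine interpolant of $U$. Its $L^2$ norm is bounded above and below, and $\|\nabla u_h\|_{L^2}\lesssim k$.

On the periodic grid, $G^0$ is convolution with an even, exponentially decaying kernel. Also, $X^j-\Lambda^j$ has nonzero entries only within $O(j)$ nodes of the ends. Thus, for every fixed $\chi\in C_c^\infty(\Omega)$,

$$\|[G^0,\chi]W\|\lesssim\kappa h\|W\|_1,\qquad\|\chi(G-G^0)\|+\|(G-G^0)\chi\|=O(h^\infty). \tag{22}$$

*Step 3: bounded wavenumbers.* Suppose $k\to k_*<\infty$. Then $u_h$ converges weakly in $H^1$ and strongly in $L^2$ to some $u_*\ne0$. By (21), $\Delta u_*+k_*^2nu_*=0$ on the torus. By (20), $u_*$ vanishes on $x_1=0$. Its normal derivative vanishes there by evenness. Unique continuation gives $u_*=0$, a contradiction. We may therefore assume $k\to\infty$.

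*Step 4: propagation in the interior.* Let $\operatorname{Op}$ denote semiclassical quantization with parameter $1/k$. Every bounded sequence in $L^2$ has a subsequence with a defect measure [21, Ch. 5]. That is, there is a nonnegative Radon measure $\mu$ such that

$$\langle\operatorname{Op}(\psi)u_h,u_h\rangle_{L^2}\to\int\psi\,d\mu\qquad\text{for all }\psi\in C_c^\infty(\Omega\times\mathbb R^3).$$

We include spatial cutoffs on both sides of $\operatorname{Op}(\psi)$, which changes it by $O(k^{-\infty})$.

The operator $\kappa^{-2}G^0$ has the semiclassical symbol

$$p_\kappa(\eta)=\kappa^{-2}\sum_l\gamma(2-2\cos\kappa\eta_l).$$

These symbols converge to $|\eta|^2$ in $C^\infty_{\rm loc}$, and their derivatives of each order at least two are uniformly bounded. Let $\mathcal P=p_\kappa(-i\nabla/k)-n$.

Take $w=\operatorname{Op}(\psi)u_h$ or $w=\operatorname{Op}(\psi)^*u_h$. Up to $O(k^{-\infty})$ in every smooth norm, $w$ and $nw$ have frequencies $O(k)=o(1/h)$. Their grid inner products with $u_h$ therefore agree with the integrals up to $O(k^{-\infty})$, and the same holds for $p_\kappa(-i\nabla/k)w$. By (19) and (22),

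$$\langle\mathcal Pu_h,w\rangle_{L^2}=o(1/k).$$

The symbolic calculus [21, Ch. 4] gives, in operator norm,

$$\mathcal P\operatorname{Op}(\psi)=\operatorname{Op}\big((|\eta|^2-n)\psi\big)+o(1),\qquad ik[\mathcal P,\operatorname{Op}(\psi)]=\operatorname{Op}\big(\{|\eta|^2-n,\psi\}\big)+o(1).$$

Since $\mathcal P$ is self-adjoint, it follows that over $\Omega$ the measure $\mu$ is supported in $|\eta|^2=n$ and is invariant under the flow (2).

*Step 5: the measure vanishes.* Choose $d_0$ so that $n=1$ outside $[3d_0,1-3d_0]^3$. Lemma 4, (17) and (19) give $\|\mathbf 1_{\partial,l}\delta_l\rho_lU\|=o(\kappa)$.

Let $w$ be as above, supported in the part of $\Omega$ where $x_l$ is within $d_0/2$ of $0$ or $1$. Then

$$\langle\delta_lU,I_hw\rangle=\big\langle\delta_l\rho_lU,(I-i\Lambda_l/\kappa^2)I_hw\big\rangle=o(\kappa).$$

The symbol of $\delta_l/\kappa$ tends to $i\eta_l$. Hence $\eta_l\mu=0$ in that region.

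Every ray reaches some face $x_l\in\{0,1\}$. Just before it first does so, it is a straight line with $\eta_l\ne0$, and thus lies outside $\operatorname{supp}\mu$. By invariance, $\mu=0$ over $\Omega$. The bound $\|\nabla u_h\|_{L^2}\lesssim k$ prevents mass from escaping to infinite $\eta$, and it makes the aliasing error $o(1)$. Therefore $\|\chi U\|\to0$ for every $\chi\in C_c^\infty(\Omega)$.

*Step 6: no mass remains at the boundary.* For real $\tilde\chi\in C_c^\infty(\Omega)$, use (21) with $W=\tilde\chi^2U$ together with (22). This gives $\langle G^0\tilde\chi U,\tilde\chi U\rangle=o(\kappa^2)$, so $\|\tilde\chi U\|_1\to0$.

Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}(n-1)$, and take $\tilde\chi=1$ near $\operatorname{supp}\chi$. Then

$$[G,\chi]U=[G^0,\chi]\tilde\chi U+O(h^\infty)=o(\kappa h).$$

Consequently

$$(G-\kappa^2)(1-\chi)U=(1-\chi)(G-V)U-[G,\chi]U=o(\kappa h).$$

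Theorem 4 gives $\|(1-\chi)U\|\to0$. Together with Step 5, this contradicts $\|U\|=1$. ∎

The solver of Theorem 3 can serve as a preconditioner for a variable medium.

**Corollary 1.** *Under the assumptions of Theorem 5, let $A_p$ be the matrix (12) for $n\equiv1$. The condition number of $AA_p^{-1}$ is $O(k^2)$, uniformly in $h\le\kappa_0/k$.*

*Proof.* We have $\|A-A_p\|\lesssim\kappa^2$. By Theorems 4 and 5, both $AA_p^{-1}$ and $A_pA^{-1}$ have norm $O(k)$. ∎

## 4 The pollution error

**Theorem 6.** *Let $k\ge1$. Suppose that either $n\equiv1$ and $kh\le1$, or $n$ is as in Theorem 5 and $kh\le\kappa_0$. If $u\in H^8(\Omega)$ solves (1), then the solution of the scheme (12), (15) satisfies*

$$\|U-I_hu\|\le Ck^7h^6\|u\|_{H^8_k},$$

*where $C$ depends only on $n$.*

*Proof.* Let $A_*=e^{-\tau\kappa^2/2}(\mathbf B_+-e^{i\tau\kappa^2}\mathbf B_-)$. Since $M^{-1}E=E/(m-2\sigma)$, formulas (14) and (18) give $\|A_*^{-1}E_l\|\lesssim\kappa^{-3/2}$. Also $\|A-A_*\|\lesssim\kappa^2$. The resolvent identity and the stability theorems yield

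$$\|A^{-1}E_l\|\le\big(1+\|A^{-1}\|\|A-A_*\|\big)\|A_*^{-1}E_l\|\lesssim k\kappa^{-3/2}.$$

By Lemma 5,

$$\|U-I_hu\|\lesssim\Big(\frac{\kappa^8}{\kappa h}+k\kappa^{-3/2}\kappa^{15/2}\Big)\|u\|_{H^8_k}=2k\kappa^6\|u\|_{H^8_k}.\qquad∎$$

Plane waves have $H^8_k$ norm of order one. The next theorem therefore shows that the factor $k^7h^6$ cannot be improved in the range where it is at most one. This remains true for any other translation invariant 27-point stencil and any boundary approximation. The result is a three-dimensional counterpart of the obstruction of Babuška and Sauter [1].

**Theorem 7.** *There are absolute constants $c_0,\kappa_1>0$ with the following property. Let $k\ge1$ and $kh\le\kappa_1$. Let $(s_j)_{j\in\{-1,0,1\}^3}$ be any nonzero stencil, possibly depending on $k$ and $h$. Then there is a unit vector $\eta$ such that every grid function satisfying $\sum_js_jU(x+jh)=0$ at the interior nodes obeys*

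$$\|U-I_he^{ik\eta\cdot x}\|\ge c_0\min(1,k^7h^6).$$

*Proof.* Normalize $\sum|s_j|=1$ and put $\hat s(\xi)=\sum s_je^{ij\cdot\xi}$.

We first show that no nonzero stencil annihilates all harmonic polynomials of degree at most eight. Suppose one does. Testing with $(x_1+ix_2)^m$ for $m\le8$ gives a Vandermonde system on nine distinct points. Thus the sums of the stencil in the $x_3$ direction vanish, and likewise in the other directions. So $\hat s$ is a linear combination of products whose $l$-th factor is $\sin\xi_l$ or $1-\cos\xi_l$.

The lowest homogeneous part of such a function is $\xi_1\xi_2\xi_3$ times a nonzero polynomial of degree at most one in each variable. It has degree at most six and is not divisible by $\xi\cdot\xi$. On the other hand, $(\xi\cdot x)^m$ is harmonic whenever $\xi\in\mathbb C^3$ and $\xi\cdot\xi=0$. The lowest homogeneous part must therefore vanish on this irreducible cone, a contradiction.

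Now let $\varepsilon=\max_{|\eta|=1}|\hat s(\kappa\eta)|$. For a homogeneous harmonic polynomial $P$ of degree $m$, the Funk–Hecke formula gives

$$\int_{S^2}e^{i\kappa\eta\cdot j}P(\eta)\,d\eta=C_m\kappa^mP(j)\big(1+O(\kappa^2)\big),\qquad C_m\ne0.$$

For $P$ in a fixed basis with $m\le8$, it follows that $|\sum s_jP(j)|\lesssim\varepsilon\kappa^{-m}+\kappa^2$. By the first part of the proof, these moments define a norm on stencils. Hence $\varepsilon\gtrsim\kappa^8$ for small $\kappa$. The case $m=1$ also gives $|\nabla\hat s(\kappa\eta)|\lesssim\varepsilon/\kappa+\kappa$.

Choose $\eta$ attaining the maximum, and put $u=e^{ik\eta\cdot x}$. Fix a nonzero, nonnegative $\chi\in C_c^\infty(\Omega)$ and let $w=\chi\bar u$. Taylor's formula gives

$$\sum_js_jw(x-jh)=O\big(\varepsilon+h|\nabla\hat s(\kappa\eta)|+h^2\big)=O(\varepsilon+\kappa h).$$

At interior nodes, $\sum_js_j(u-U)(x+jh)=\hat s(\kappa\eta)u(x)$. Multiplying by $h^3w(x)$ and summing over the grid, we obtain

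$$\varepsilon\lesssim(\varepsilon+\kappa h)\|U-I_hu\|.$$

Since $\varepsilon/(\kappa h)\gtrsim k\kappa^6$, the theorem follows. ∎

## 5 Conclusions

Writing the compact sixth order scheme as a product of one-dimensional factors gives a single boundary formula for the faces, edges and corners of a cube. For a constant coefficient, the resulting scheme is stable uniformly in $k\ge1$ with $2\pi$ or more points per wavelength, and it has a direct solver of FFT complexity. For smooth nontrapping media that are constant near the boundary, it is stable above a fixed number of points per wavelength that depends on the medium. In both cases the $k^7h^6$ rule holds for solutions in $H^8$. Up to the trivial bound of order one, plane waves show that no translation invariant 27-point scheme improves on it.

The threshold $\kappa_0(n)$ comes from a compactness argument and is not explicit. Theorem 3 counts exact operations. We have not analyzed rounding errors or carried out numerical experiments. The error estimate refers to problem (1), so it does not include the modelling error made when the Sommerfeld-like condition replaces the exact radiation condition.

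## References

1. Babuška, I., Sauter, S.: Is the pollution effect of the FEM avoidable for the Helmholtz equation considering high wave numbers? SIAM J. Numer. Anal. 34 (1997)
2. Bayliss, A., Goldstein, C.I., Turkel, E.: On accuracy conditions for the numerical computation of waves. J. Comput. Phys. 59 (1985)
3. Burq, N.: Semi-classical estimates for the resolvent in nontrapping geometries. Int. Math. Res. Not. (2002)
4. Cummings, P., Feng, X.: Sharp regularity coefficient estimates for complex-valued acoustic and elastic Helmholtz equations. Math. Models Methods Appl. Sci. 16 (2006)
5. Du, Y., Wu, H.: Preasymptotic error analysis of higher order FEM and CIP-FEM for Helmholtz equation with high wave number. SIAM J. Numer. Anal. 53 (2015)
6. Feng, Q., Han, B., Michelle, M.: Sixth order compact finite difference method for 2D Helmholtz equations with singular sources and reduced pollution effect. arXiv:2112.07154
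7. Feng, Q., Han, B., Michelle, M., Sim, J.: Convergent compact finite difference methods with symmetric matrices and highest possible orders for variable-coefficient elliptic equations. arXiv:2510.03927
8. Feng, X., Wu, H.: Discontinuous Galerkin methods for the Helmholtz equation with large wave number. SIAM J. Numer. Anal. 47 (2009)
9. Galkowski, J., Spence, E.A.: Sharp preasymptotic error bounds for the Helmholtz $h$-FEM. arXiv:2301.03574
10. Gonzales, R., Gryazin, Y., Lee, Y.T.: Scalable algorithms for high-order approximations on three-dimensional compact stencils. arXiv:1912.03565
11. Gryazin, Y.: Preconditioned Krylov subspace methods for sixth order compact approximations of the Helmholtz equation. arXiv:1212.1397
12. Gryazin, Y., Gonzales, R., Li, X.S.: High-resolution solvers for 3D Helmholtz scattering problems using PFFT and eigenvector-based preconditioning. arXiv:2602.07711
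13. Ihlenburg, F., Babuška, I.: Finite element solution of the Helmholtz equation with high wave number. Part I: The $h$-version of the FEM. Comput. Math. Appl. 30 (1995)
14. Infante, J.A., Zuazua, E.: Boundary observability for the space semi-discretizations of the 1-D wave equation. M2AN Math. Model. Numer. Anal. 33 (1999)
15. Jüngel, A., Li, P., Sun, Z., Zhang, Z.: A Bernoulli phase-fitted finite difference method with wavenumber-explicit analysis for the Helmholtz problem. arXiv:2605.21144
16. Prüss, J.: On the spectrum of $C_0$-semigroups. Trans. Amer. Math. Soc. 284 (1984)
17. Strang, G.: On the construction and comparison of difference schemes. SIAM J. Numer. Anal. 5 (1968)
18. Sutmann, G.: Compact finite difference schemes of sixth order for the Helmholtz equation. J. Comput. Appl. Math. 203 (2007)
19. Toivanen, J., Wolfmayr, M.: A fast Fourier transform based direct solver for the Helmholtz problem. arXiv:1809.03808
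20. Turkel, E., Gordon, D., Gordon, R., Tsynkov, S.: Compact 2D and 3D sixth order schemes for the Helmholtz equation with variable wave number. J. Comput. Phys. 232 (2013)
21. Zworski, M.: Semiclassical Analysis. American Mathematical Society (2012)
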